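\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sH}{{\cal H}}
\newcommand{\sQ}{{\cal Q}}
\newcommand{\sL}{{\cal L}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\eps}{\epsilon}
\newcommand{\hh}{\widehat{h}}
\newcommand{\Eh}{\widehat{E}}
\newcommand{\bd}{\begin{description}}
\newcommand{\ed}{\end{description}}

\begin{document}

\title{Constant-Factor Classification with Label-Dependent Costs
When One Class Is Log-Concave}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm for classification with
label-dependent costs whose risk is within an absolute constant factor of
the risk of the best halfspace, up to an arbitrarily small additive error.
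The factor does not depend on the costs, the class imbalance, or the
dimension. It suffices that one class have an unknown log-concave
distribution, while the other class is arbitrary. The same result holds
for arbitrary labels on a log-concave marginal, and for a family of
heavy-tailed classes. The algorithm grows one decision tree for all costs,
finding each split by minimizing an infinitely uneven hinge loss over
nonnegative quadratics. When one class is log-concave, fitting polynomials
on the leaves brings the error on that class within a factor $1+\zeta$, and
the error on the other class within a factor $2+\zeta$, of those of any
halfspace, for every fixed $\zeta>0$.
\end{abstract}

\section{Introduction}

In many binary classification problems the two kinds of error have very
different costs, and the costly class is rare. Let $X\in\reals^d$ be a
feature vector with label $Y\in\{-1,1\}$, let $P_y$ be the distribution of
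$X$ given $Y=y$, and let $\pi=\Pr(Y=1)\in(0,1)$. A classifier is a function
$h:\reals^d\to[0,1]$ giving the probability of predicting $1$. Its error
rates are
$$
e_1(h)=E_{P_1}[1-h],\qquad e_{-1}(h)=E_{P_{-1}}[h],
$$
and its risk at cost parameter $\alpha\in(0,1)$ is
$$
R_\alpha(h)=w_1e_1(h)+w_{-1}e_{-1}(h),\qquad
w_1=(1-\alpha)\pi,\quad w_{-1}=\alpha(1-\pi).
$$

\citet{scott10}, extending \citet{bartlett06}, determines which surrogate
losses are calibrated for $R_\alpha$, and studies uneven margin losses as a
tool for unbalanced data. The purpose of a surrogate is to make learning
tractable, but calibration refers to minimization over all measurable
functions. Over linear functions it guarantees nothing, however the loss is
tuned (Proposition \ref{prop:fail}). The question behind that theory
therefore remains. Writing $\sH$ for the set of halfspaces, we ask whether
an efficient algorithm can find $\hh$ with
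\begin{equation}\label{eqn:goal}
R_\alpha(\hh)\le C\inf_{H\in\sH}R_\alpha(H)+\eps,
\end{equation}
where $C$ is independent of $\alpha$, $\pi$ and $d$.

Some assumption is needed, since \citet{daniely16} gives
complexity-theoretic evidence against any distribution-free bound of this
form. For $\alpha=\frac12$ the problem is well understood under assumptions
on the marginal of $X$. \citet{abl17} treat halfspaces through the origin
under isotropic log-concave marginals, and \citet{dks18} treat all
halfspaces under the Gaussian. Recently \citet{zheng26} obtained
(\ref{eqn:goal}) for $\alpha=\frac12$, with $\hh\in\sH$, under every
log-concave marginal. \citet{dkm26} also obtain a constant factor under
log-concave marginals, as part of a study of multi-index models.

Applied directly at another cost, these results give a factor $C$ of order
$1/\min(\alpha,1-\alpha)$. The usual remedy is to reweight the classes, but
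this destroys log-concavity. Indeed, as $\pi\to0$, a log-concave marginal
places almost no restriction on $P_1$.

In this paper we establish (\ref{eqn:goal}) for all costs, in time
polynomial in $d$ and $1/\eps$, in three settings.
\bd
\item[1.] One class is log-concave and the other is arbitrary. Here $C=9$
with a decision tree, and $C=2+\zeta$ for any fixed $\zeta>0$ with a
piecewise polynomial classifier.
\item[2.] The marginal of $X$ is log-concave and the labels are arbitrary.
Here $C=71$.
\item[3.] One class is $s$-concave with $s>-\frac12$, such as a Student
distribution with more than two degrees of freedom, and the other is
arbitrary. Here $C$ depends only on $s$.
\ed
All densities are unknown. The arbitrary class need not have a density, a
margin, or any moments. The bounds hold for each of the two error rates
separately, so they also apply to Neyman-Pearson classification, and a
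single tree approximates the whole ROC curve of linear classifiers. The
classifiers we output are not halfspaces.

Other work on asymmetric errors gives guarantees of a different kind.
\citet{rigollet11} study Neyman-Pearson classification with convex losses,
and compete with the optimum of the surrogate problem. \citet{drz24} learn
halfspaces reliably, meaning that one kind of error is essentially
forbidden, under a Gaussian marginal and in superpolynomial time in
general. \citet{gao25} cover an arbitrary distribution by a set whose volume
is competitive with that of the best ball. We know of no earlier
polynomial-time bound of the form (\ref{eqn:goal}) that is uniform in the
cost under any of the three assumptions above.

Several of our tools are borrowed. The analysis of the tree is that of
\citet{km99}; see \citet{kmv08} for agnostic boosting and \citet{cv09} for
trees that optimize the ROC curve. \citet{dkm26} likewise build robust
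learners for log-concave marginals out of weak ones. We use Cantelli's
inequality, as does the minimax probability machine of
\citet{lanckriet02}, and we use Gaussian rounding \citep{gw95}. Following
localization by a polynomial fit is an idea of \citet{daniely15}, and
one-sided polynomials were paired with the hinge loss by \citet{kt14}. The
main new step is a splitting rule that tolerates an arbitrary class and
still returns a halfspace. The cells of the tree are then convex, so the
other class remains log-concave inside each of them.

Section \ref{sec:tree} develops the algorithm and bounds its risk under a
regularity condition. Section \ref{sec:reg} verifies the condition in the
three settings, and Section \ref{sec:poly} proves the sharper bound for a
log-concave class. Section \ref{sec:disc} discusses what remains open.
Two supporting lemmas are given in the appendix.

\section{Surrogate Losses and Decision Trees}
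\label{sec:tree}

The set $\sH$ contains all open and closed halfspaces, together with
$\emptyset$ and $\reals^d$. We identify a set with its indicator. A {\em
cell} is a finite intersection of halfspaces, and $P^S$ denotes a
distribution $P$ conditioned on a cell $S$. A {\em tree} is a binary
decision tree that tests a halfspace at each internal node, so its leaves
partition $\reals^d$ into cells.

Our algorithms draw independent samples from $P_1$ and from $P_{-1}$. We
call an algorithm {\em efficient} if its sample size and running time are
polynomial in $d$, $1/\eps$ and $1/\delta$, where $\delta$ is the failure
probability. The other parameters ($\tau$, $C$, $\rho$, $\zeta$ below) are
held fixed, and the polynomial does not depend on $\alpha$ or $\pi$. Time is
counted in arithmetic operations, with the usual polynomial dependence on
the bit length of the sample when a convex program is solved.

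We begin by showing that a convex surrogate over affine functions does not
suffice, even in one dimension.

\begin{prop}\label{prop:fail}
For every $C$ there are $\alpha$ and a distribution on
$\reals\times\{-1,1\}$, with $P_{-1}$ Gaussian, such that
\bd
\item[1.] for every loss with convex partial losses $L_1$ and $L_{-1}$, no
affine function has smaller surrogate risk than the best constant;
\item[2.] every constant classifier has risk greater than
$C\inf_{H\in\sH}R_\alpha(H)$.
\ed
The same is true with a Gaussian marginal in place of a Gaussian $P_{-1}$.
\end{prop}

\begin{proof}
Let $\mu=N(0,1)$, $\theta\ge1$ and $\beta\in(0,1)$. Let $P_1$ put mass
$1-\beta$ uniformly on $[\theta,\theta+2]$, and mass $\beta$ uniformly on an
interval of length $2$ placed so that $P_1$ has mean zero. Choose
$\pi\le\frac12$ so small that $\pi P_1\le\mu$. Let $P_{-1}$ be either $\mu$
or $(\mu-\pi P_1)/(1-\pi)$.

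Both classes have mean zero, so Jensen's inequality gives
$E_{P_y}[L_y(f(X))]\ge L_y(f(0))$ for affine $f$. This proves 1. Take
$\alpha=\pi$, so that $w_1=w_{-1}=w$. Constant classifiers have risk $w$,
while $H=(\theta,\infty)$ has risk at most $w(\beta+2\mu(H))$. Part 2 follows
for small $\beta$ and large $\theta$.
\end{proof}

In \ref{sec:split} we use a surrogate to find a single split, and in
\ref{sec:grow} we grow the tree. Neither step assumes anything about the
distributions. The risk bounds are derived in \ref{sec:bnd}.

\subsection{An infinitely uneven hinge loss}
\label{sec:split}

The uneven hinge loss of \citet{scott10} has partial losses $(1-t)_+$ and
$\gamma^{-1}(1+\gamma t)_+$. As $\gamma\to\infty$ the second becomes $t_+$.
We apply this limiting loss to the nonnegative quadratics
$$
\sQ=\{x\mapsto\tilde x^TA\tilde x: A\succeq0\},\qquad \tilde x=(1,x).
$$
For distributions $P$ and $Q$ on $\reals^d$, define
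$$
V(P,Q):=\inf_{q\in\sQ}\big\{E_P[(1-q)_+]+E_Q[q]\big\}.
$$
The choice $q=0$ shows that $V\le1$. The asymmetry is what we need. Since
$q\ge0$, a point drawn from $P$ costs at most $1$ wherever it lies, and $Q$
enters only through its first two moments.

\begin{thm}\label{thm:split}
Let $\tau\in(0,1)$. There is an efficient algorithm that samples from
arbitrary distributions $P$ and $Q$ and returns either a halfspace or
nothing. With probability at least $1-\delta$,
\bd
\item[1.] if it returns $G$, then $P(G)-Q(G)\ge\tau^2/256$;
\item[2.] if $V(P,Q)<1-\tau$, then it returns a halfspace.
\ed
\end{thm}

\begin{proof}
The algorithm runs $\lceil192\tau^{-3}\ln(2/\delta)\rceil$ independent
trials. A trial draws $n$ points from each of $P$ and $Q$, with empirical
distributions $\widehat P$ and $\widehat Q$. It finds
$q(x)=\tilde x^TA\tilde x$ minimizing the objective of
$V(\widehat P,\widehat Q)$ to within $\tau/4$ (Lemma \ref{lem:sdp}). It then
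draws $v\sim N(0,A)$ and sets $g(x)=v^T\tilde x$. By sorting the sample, it
looks for a set $G$ of the form $\{g>a\}$ or $\{g<a\}$ with
$\widehat P(G)-\widehat Q(G)\ge\tau^2/192$. The first such set found is
returned.

Halfspaces have VC dimension $d+1$. Hence, for $n$ polynomial in $d$,
$1/\tau$ and $\ln(1/\delta)$, with probability at least $1-\delta/2$ every
empirical halfspace probability in every trial is within $\tau^2/1600$ of its
true value. Since $\frac1{192}-\frac2{1600}>\frac1{256}$, part 1 follows.

For part 2, fix an element of $\sQ$ with true objective below $1-\tau$. By
Markov's inequality its empirical objective is at most $1-\tau/2$ with
probability at least $\tau/2$. On this event the computed $q$ satisfies
\begin{equation}\label{eqn:gain}
E_{\widehat P}[\min(q,1)]-E_{\widehat Q}[q]\ge\tau/4.
\end{equation}
For each $x$, the variable $g(x)^2$ has the law of $q(x)Z^2$ with
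$Z\sim N(0,1)$. Put $M=6/\tau$. Then
$E[(Z^2-M)_+]\le E[Z^4]/(4M)=\tau/8$, and therefore
$$
q(x)\ \ge\ E_v[\min(g(x)^2,M)]\ \ge\ \min(q(x),1)\,E[\min(Z^2,M)]
\ \ge\ \min(q(x),1)-\tau/8.
$$
Define
$$
\Delta:=E_{\widehat P}[\min(g^2,M)]-E_{\widehat Q}[\min(g^2,M)]
=\int_0^M\big[\widehat P(g^2>u)-\widehat Q(g^2>u)\big]\,du.
$$
By (\ref{eqn:gain}), $E_v[\Delta]\ge\tau/8$. Since $\Delta\le M$, we have
$\Delta\ge\tau/16$ with probability at least $\tau/(16M)=\tau^2/96$. In that
case the integrand is at least $\tau^2/96$ for some $u$. The set
$\{g^2>u\}$ is the disjoint union of $\{g>\sqrt u\}$ and $\{g<-\sqrt u\}$, so
one of these two passes the test.

Thus each trial succeeds with probability at least $\tau^3/192$, and all
trials fail with probability at most $\delta/2$.
\end{proof}

\subsection{Growing the tree}
\label{sec:grow}

\begin{thm}\label{thm:grow}
Let $\tau,\eps\in(0,1)$, and let $P_1$ and $P_{-1}$ be arbitrary. There is an
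efficient algorithm that outputs a tree of depth $O(\tau^{-4}\ln(4/\eps))$,
with each leaf marked {\em terminal} or {\em negligible}. With probability at
least $1-\delta$,
\bd
\item[1.] every terminal leaf $S$ has positive probability under both
classes, and $V(P_y^S,P_{-y}^S)\ge1-\tau$ for $y=\pm1$;
\item[2.] the sum of $\min(P_1(S),P_{-1}(S))$ over the negligible leaves is
at most $\eps$.
\ed
\end{thm}

\begin{proof}
Put $\kappa=\tau^2/256$, $T=\lceil2\kappa^{-2}\ln(4/\eps)\rceil$ and
$\xi=2^{-T}\eps/4$. For fixed $\tau$, both $2^T$ and $1/\xi$ are polynomial in
$1/\eps$. Nodes at depth $T$ are marked negligible. Starting from $\reals^d$,
a node $S$ of smaller depth is processed with fresh samples as follows.

Estimate $P_1(S)$ and $P_{-1}(S)$ to within $\xi$. If either estimate is at
most $2\xi$, mark $S$ negligible. Otherwise both probabilities are at least
$\xi$, so $P_1^S$ and $P_{-1}^S$ can be sampled by rejection. Apply Theorem
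\ref{thm:split} to this pair in both orders. If a halfspace $G$ is returned,
give $S$ the children $S\cap G$ and $S\setminus G$. If not, mark $S$ terminal.

Fewer than $2^T$ nodes are processed. By a union bound, polynomial sample
sizes make all estimates, rejection samplers and calls to Theorem
\ref{thm:split} succeed with probability at least $1-\delta$. We work on this
event, where part 1 is immediate.

Let $\Phi(S)=\sqrt{P_1(S)P_{-1}(S)}$. Suppose $S$ is split by $G$, and write
$P_1^S(G)=\cos^2a$ and $P_{-1}^S(G)=\cos^2b$ with angles $a$ and $b$ in the
first quadrant. Then $\kappa\le|\cos^2a-\cos^2b|\le|\sin(a-b)|$, so
$$
\Phi(S\cap G)+\Phi(S\setminus G)=\Phi(S)\cos(a-b)\le\Phi(S)\sqrt{1-\kappa^2}.
$$
Since $\Phi(\reals^d)=1$, the sum of $\Phi$ over the nodes at depth $T$ is at
most $e^{-\kappa^2T/2}\le\eps/4$. This bounds their contribution to the sum in
part 2. There are at most $2^T$ other negligible leaves, and each contributes
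at most $3\xi$. The total is at most $\eps$.
\end{proof}

The least weighted exponential risk of a constant on $S$ is
$2\sqrt{w_1w_{-1}}\,\Phi(S)$. The costs enter only as a common factor, which
is why one tree can serve all of them.

\subsection{Regularity and risk bounds}
\label{sec:bnd}

Let $Q$ have a density and finite second moments. Every nontrivial
$H\in\sH$ has the form $\{Z>t\}$ or $\{Z\ge t\}$, where $Z$ is an affine
function that is {\em standardized}, meaning that it has mean zero and
variance one under $Q$. We write $t_Q(H)=t$, and set $t_Q(\emptyset)=\infty$
and $t_Q(\reals^d)=-\infty$. Also define
$$
\omega(t):=\frac{t_+^2}{1+t_+^2},\qquad \omega(\infty):=1.
$$

\begin{lemma}\label{lem:cantelli}
Let $Q$ be as above and let $P$ be arbitrary. If $V(P,Q)\ge1-\tau$, then
$P(H^c)\ge\omega(t_Q(H))-\tau$ for all $H\in\sH$.
\end{lemma}

\begin{proof}
The claim is trivial unless $0<t<\infty$. In that case take Cantelli's
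polynomial $q=(1+tZ)^2/(1+t^2)^2$. It is at least $1$ on $H$, and
$E_Q[q]=1-\omega(t)$. Hence $1-\tau\le P(H^c)+1-\omega(t)$.
\end{proof}

\begin{defn}
Let $\rho\in(0,1)$. A distribution $Q$ is {\em $\rho$-regular} if it has a
density and finite second moments, and
$$
Q(H)+\omega(t_Q(H))\ge\rho\qquad\mbox{for all }H\in\sH.
$$
The pair $(P_1,P_{-1})$ is {\em $\rho$-regular} if, for every cell $S$ of
positive probability under both classes, at least one of $P_1^S$ and
$P_{-1}^S$ is $\rho$-regular.
\end{defn}

In words, a halfspace of small probability must lie a fixed number of
standard deviations from the mean. The regular class may change from cell to
cell, and the algorithm need not know which one it is.

\begin{thm}\label{thm:main}
Let $(P_1,P_{-1})$ be $\rho$-regular and let $C>1/\rho$. There is an efficient
algorithm that outputs a tree with the following property, with probability
at least $1-\delta$. For every $H\in\sH$ there is a classifier $h$, constant
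on each leaf, such that
$$
e_1(h)\le C\,e_1(H)+\eps\qquad\mbox{and}\qquad
e_{-1}(h)\le C\,e_{-1}(H)+\eps.
$$
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:grow} with $\tau=\rho-1/C$, and fix $H$. For a terminal
leaf $S$ let $a=P_1^S(H^c)$ and $b=P_{-1}^S(H)$. If $P_{-1}^S$ is
$\rho$-regular, Lemma \ref{lem:cantelli} gives
$$
a+b\ge\omega\big(t_{P_{-1}^S}(H)\big)-\tau+P_{-1}^S(H)\ge\rho-\tau=1/C.
$$
If $P_1^S$ is $\rho$-regular, the same bound follows by exchanging the classes
and replacing $H$ with $H^c$.

Set $h=b/(a+b)$ on $S$. The contributions of $S$ to $e_1(h)$ and $e_{-1}(h)$
are then
$$
P_1(S)\frac{a}{a+b}\le C\,P_1(S\setminus H),\qquad
P_{-1}(S)\frac{b}{a+b}\le C\,P_{-1}(S\cap H).
$$
On a negligible leaf set $h=1$ if $P_{-1}(S)\le P_1(S)$, and $h=0$ otherwise.
These leaves add at most $\eps$ to each error rate. Summing over the leaves
completes the proof.
\end{proof}

\begin{cor}\label{cor:risk}
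Let $(P_1,P_{-1})$ be $\rho$-regular and let $C>1/\rho$. From one run of an
efficient algorithm one can compute classifiers $\hh_\alpha$ (given
$w_1,w_{-1}$) and $\hh^u$ (given $u$) such that, with probability at least
$1-\delta$,
\bd
\item[1.] for all $\alpha\in(0,1)$,
$$
R_\alpha(\hh_\alpha)\le C\inf_{H\in\sH}R_\alpha(H)+\eps\,(w_1+w_{-1});
$$
\item[2.] for all $u\in[0,1]$, $e_{-1}(\hh^u)\le Cu+\eps$ and
$$
e_1(\hh^u)\le C\inf\{e_1(H):H\in\sH,\ e_{-1}(H)\le u\}+\eps.
$$
\ed
\end{cor}

\begin{proof}
Grow the tree of Theorem \ref{thm:main}. It has polynomially many leaves, so a
fresh sample of polynomial size gives
$\sum_S|\widehat P_y(S)-P_y(S)|\le\eps$ for $y=\pm1$, with probability at
least $1-\delta$. The empirical error rates of all classifiers that are
constant on leaves are then accurate to within $\eps$.

Among these classifiers let $\hh_\alpha$ minimize the empirical risk. That
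is, it predicts $1$ on $S$ when $w_1\widehat P_1(S)>w_{-1}\widehat P_{-1}(S)$.
Let $\hh^u$ minimize the empirical $e_1$ subject to the empirical $e_{-1}$
being at most $Cu+2\eps$, which is a linear program. Comparison with the
classifier $h$ of Theorem \ref{thm:main} gives both claims with $3\eps$ in
place of $\eps$. Now rescale $\eps$ and $\delta$.
\end{proof}

Part 1 implies (\ref{eqn:goal}), because $w_1+w_{-1}\le1$. The bound
(\ref{eqn:goal}) is also attainable from draws of $(X,Y)$ alone, with $\pi$
unknown. Either a constant classifier has risk at most $\eps$, or both classes
can be sampled at a cost of $O(1/\eps)$ draws per point, and an estimate of
$\pi$ tells us which alternative to use. The leaves are then labeled by
minimizing the empirical risk on a joint sample.

\section{Regular Distributions}
\label{sec:reg}

We now verify regularity in the three settings of the introduction. By a
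log-concave distribution we mean one with a log-concave density. This property
is preserved by linear projections, and by conditioning on convex sets of
positive probability. A standardized log-concave random variable $Z$
satisfies
\begin{equation}\label{eqn:lv}
\Pr(Z>0)\ge1/e,\qquad \mbox{its density is at most }1,\qquad
\Pr(|Z|>t)\le e^{1-t}.
\end{equation}
See \citet[Section 5]{lv07} for these facts.

\subsection{One log-concave class}

\begin{prop}\label{prop:class}
If $P_1$ or $P_{-1}$ is log-concave, then the pair is $\rho$-regular with
$\rho=1/(1+e^2)$. In particular, Corollary \ref{cor:risk} holds with $C=9$.
\end{prop}

\begin{proof}
It suffices to show that every log-concave $Q$ is $\rho$-regular. Let
$t=t_Q(H)$. If $t\le0$, then $Q(H)\ge1/e$. If $t\ge1/e$, then
$\omega(t)\ge\omega(1/e)=\rho$. In between, (\ref{eqn:lv}) gives
$Q(H)+\omega(t)\ge1/e-t+\omega(t)$. This expression is decreasing because
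$\omega'<1$, so it is at least $\omega(1/e)$.
\end{proof}

\subsection{A log-concave marginal}

Here neither class need be log-concave. In each cell, however, the more
frequent class is dominated by a log-concave distribution.

\begin{prop}\label{prop:marg}
If $\mu=\pi P_1+(1-\pi)P_{-1}$ is log-concave, then the pair is
$\frac1{70}$-regular. In particular, Corollary \ref{cor:risk} holds with
$C=71$.
\end{prop}

\begin{proof}
Given a cell $S$, choose $y$ with $\Pr(Y=y\mid X\in S)\ge\frac12$. Then
$Q=P_y^S$ satisfies $Q\le2\mu^S$. An affine function standardized under
$\mu^S$ has, under $Q$, density at most $2$ and variance at most $2$.
Consequently an affine function $Z$ standardized under $Q$ has density at most
$2\sqrt2$.

Let $t\ge0$ and $r=Q(Z>t)$. The density bound gives
$E_Q[(t-Z)_+]\ge(1-r)^2/(4\sqrt2)$, and the Cauchy-Schwarz inequality gives
$E_Q[(Z-t)_+]\le\sqrt r$. The difference of these two expectations is $t$.
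Therefore
$$
t+\sqrt r\ge\frac{(1-r)^2}{4\sqrt2}.
$$
Suppose $r+\omega(t)<\frac1{70}$. Then $t^2<\frac1{69}$, so
$t^2\le\frac{70}{69}\omega(t)$ and $r+t^2<\frac1{69}$. The left side above is
then less than $\sqrt{2/69}<0.171$, while the right side exceeds
$(69/70)^2/(4\sqrt2)>0.171$. This is a contradiction. The case $t<0$ follows
from the case $t=0$.
\end{proof}

\subsection{One heavy-tailed class}

For $s<0$, a distribution $Q$ is $s$-concave if
$$
Q(\lambda A+(1-\lambda)B)\ge\big(\lambda Q(A)^s+(1-\lambda)Q(B)^s\big)^{1/s}
$$
for all $\lambda\in(0,1)$ and all compact $A,B$ of positive probability. This
property is preserved by conditioning on convex sets. A multivariate Student
distribution with $m$ degrees of freedom is $(-1/m)$-concave.

\begin{prop}
Suppose $P_1$ or $P_{-1}$ has a density and is $s$-concave, with
$-\frac12<s<0$. Then the pair is $\rho$-regular for some $\rho>0$ that depends
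only on $s$.
\end{prop}

\begin{proof}
Let $Q$ be $s$-concave. By the tail inequality of \citet{borell74}, if $f$ is
affine and $Q(|f|\le b)\ge\frac34$, then $Q(|f|>rb)\le C_sr^{1/s}$ for all
$r\ge1$. Since $1/s<-2$, second moments are finite. Taking $b=4E_Q|f|$ shows
that every standardized $Z$ has $E_Q|Z|\ge c$, for some $c=c(s)\in(0,1]$. Thus
$$
c/2\le E_Q[Z_+]\le c/4+\sqrt{Q(Z>c/4)}.
$$
If $t_Q(H)\le c/4$, it follows that $Q(H)\ge c^2/16$. Otherwise
$\omega(t_Q(H))\ge c^2/17$. We may take $\rho=c^2/17$.
\end{proof}

\section{Polynomials on the Leaves}
\label{sec:poly}

For a log-concave class the constants can be reduced substantially. We grow
the same kind of tree, and then minimize the loss of Section \ref{sec:split}
once more, over functions that are sums of squares on each leaf. We state the
result for $P_{-1}$. The case of $P_1$ follows by exchanging the labels.

\begin{thm}\label{thm:poly}
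Fix $\zeta\in(0,1)$. Let $P_{-1}$ be log-concave and let $P_1$ be arbitrary.
There are efficient algorithms with the following guarantees, each holding
with probability at least $1-\delta$.
\bd
\item[1.] Given $u\in[0,1]$, the output satisfies
$e_{-1}(\hh)\le(1+\zeta)u+\eps$ and
$$
e_1(\hh)\le(2+\zeta)\inf\{e_1(H):H\in\sH,\ e_{-1}(H)\le u\}+\eps.
$$
\item[2.] Given $w_1$ and $w_{-1}$, the output satisfies
$$
R_\alpha(\hh)\le(2+\zeta)\inf_{H\in\sH}R_\alpha(H)+\eps\,(w_1+w_{-1}).
$$
\ed
\end{thm}

\begin{proof}
We first fix some constants that depend only on $\zeta$. Since
$\omega(1)=\frac12$, there are $t_0,\tau\in(0,1)$ with
$\omega(t_0)-\tau\ge1/(2+\zeta)$. Let $c>0$ be given by Lemma
\ref{lem:onedim}, part 1, for this $t_0$. Let ${\cal R}$ be the finite set of
polynomials given by part 2 of that lemma for $\beta=\zeta c$, and let $2k$
bound their degrees.

Grow the tree of Theorem \ref{thm:grow} with this $\tau$. Let
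$\psi(x)\in\reals^m$ list the products of a leaf indicator and a monomial of
degree at most $k$. Then $m$ is polynomial in $d$ and $1/\eps$. Draw $n$ fresh
points from each class, and write $\Eh_y$ for the empirical means. Over the
functions $q=\psi^TA\psi$ with $A\succeq0$, solve
\begin{equation}\label{eqn:np}
\mbox{minimize }\ \Eh_1[(1-q)_+]\quad\mbox{subject to}\quad
\Eh_{-1}[q]\le(1+\zeta)u+2\eps
\end{equation}
to within $\eps$ (Lemma \ref{lem:sdp}). Output $\hh=\min(q,1)$.

To analyze this procedure, fix $H$ with $e_{-1}(H)\le u$ and with $e_1(H)$
within $\eps$ of the infimum. We define a comparison function $q_H$ leaf by
leaf. On a negligible leaf it is $0$ or $1$, as in the proof of Theorem
\ref{thm:main}. On a terminal leaf $S$, let $Q=P_{-1}^S$, which is
log-concave, and let $t=t_Q(H)$. There are two cases.

If $Q(H)<c$, set $q_H=0$ on $S$. By the choice of $c$ we have $t>t_0$. Lemma
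\ref{lem:cantelli} then gives $P_1^S(H^c)\ge1/(2+\zeta)$, and so
$$
E_{P_1}[1_S(1-q_H)_+]=P_1(S)\le(2+\zeta)P_1(S\setminus H).
$$

If $Q(H)\ge c$, set $q_H=r(Z)$ on $S$. Here $Z$ is the standardized function
that defines $H$, and $r\in{\cal R}$ is the polynomial for $Z$ and $t$. (If
$H=\reals^d$, set $q_H=1$.) On $S$ we have $q_H\ge0$, and $q_H\ge1$ on
$S\cap H$. Moreover $E_Q[q_H]\le Q(H)+\zeta c\le(1+\zeta)Q(H)$. Hence
$$
E_{P_1}[1_S(1-q_H)_+]\le P_1(S\setminus H),\qquad
E_{P_{-1}}[1_Sq_H]\le(1+\zeta)P_{-1}(S\cap H).
$$

Summing over the leaves, we obtain
$$
E_{P_1}[(1-q_H)_+]\le(2+\zeta)e_1(H)+\eps,\qquad
E_{P_{-1}}[q_H]\le(1+\zeta)u+\eps.
$$
A nonnegative polynomial in one variable is a sum of squares, so $q_H$ has
the form $\psi^TA\psi$ with $A\succeq0$. By (\ref{eqn:lv}) and the finiteness
of ${\cal R}$, the moment $E_{P_{-1}}[q_H^2]$ is bounded in terms of $\zeta$
alone. By Chebyshev's inequality, for polynomial $n$ and with probability at
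least $1-\delta$, the function $q_H$ is feasible in (\ref{eqn:np}) and has
objective at most $(2+\zeta)e_1(H)+2\eps$.

Next, $\min(q,1)=\int_0^1\ind{q>a}\,da$, and the sets $\{q>a\}$ form a class
of VC dimension at most $m^2+1$. For polynomial $n$, with probability at least
$1-\delta$, the empirical error rates of all classifiers $\min(q,1)$ are
therefore accurate to within $\eps$. Since $\hh\le q$ and $1-\hh=(1-q)_+$, we
conclude that
$$
e_{-1}(\hh)\le(1+\zeta)u+3\eps,\qquad e_1(\hh)\le(2+\zeta)e_1(H)+4\eps.
$$
Rescaling $\eps$ and $\delta$ proves part 1.

For part 2, apply part 1 at each point of a grid of spacing at most $\eps$ in
$[0,1]$ that includes the endpoints. For any $H$, the least grid point
$u\ge e_{-1}(H)$ yields a classifier of risk at most
$(2+\zeta)R_\alpha(H)+3\eps(w_1+w_{-1})$. Estimate the error rates of all the
candidates to within $\eps$, return the one with least estimated risk, and
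rescale $\eps$ and $\delta$ again.
\end{proof}

\section{Discussion}
\label{sec:disc}

Constant-factor guarantees relative to the best halfspace survive arbitrary
label-dependent costs and arbitrary class imbalance. They require an
assumption on only one class. This suits applications such as detection, where
the background can plausibly be modeled but the rare class cannot. Taking
$P_{-1}$ to be uniform on a convex body also gives a guarantee for minimum
volume sets, measured against halfspaces.

The analysis assigns uneven margins a specific role. The limit
$\gamma\to\infty$, applied to nonnegative functions, bounds the influence of
every point of one class while keeping the problem convex. The costs play no
part in growing the tree, and enter only when the leaves are fitted.

Our results have limitations. The exponent of $1/\eps$ in the running time is
a very large constant, and the degree $k$ in Theorem \ref{thm:poly} comes from
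a compactness argument and is not explicit. We also have not determined whether
$2+\zeta$ can be replaced by $1+\zeta$ for every log-concave class. The factor
$2$ arises from the exponential distribution, whose support ends one standard
deviation from its mean. A class with half of its mass at that endpoint can
have the same first two moments, and then $V=1$. Polynomials of higher degree
detect the difference, but their level sets do not give convex cells.

\appendix

\section{Lemmas}

\begin{lemma}\label{lem:sdp}
Let $\psi:\reals^d\to\reals^m$ be a feature map, and let $\Eh_1$ and
$\Eh_{-1}$ be means over two finite samples. Consider the functions
$q=\psi^TA\psi$ with $A\succeq0$. Given the feature vectors, the following
problems can be solved to any additive accuracy in polynomial time.
\bd
\item[1.] Minimize $\Eh_1[(1-q)_+]$ subject to $\Eh_{-1}[q]\le b$, where $b>0$.
\item[2.] Minimize $\Eh_1[(1-q)_+]+\Eh_{-1}[q]$.
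\ed
\end{lemma}

\begin{proof}
In the second problem $q=0$ has value $1$, so we may impose the constraint
with $b=1$. Let $\Gamma=\Eh_{-1}[\psi\psi^T]$, and let $\Pi$ be the orthogonal
projection onto its kernel. Adding a large multiple of $\Pi$ to $A$ leaves
$\Eh_{-1}[q]$ unchanged, and makes $q\ge1$ at every sample point with
$\Pi\psi\ne0$. At all other sample points $q$ depends only on the compression
of $A$ to the range of $\Gamma$. The constraint
$\mathrm{tr}(\Gamma A)\le b$ confines this compression to a bounded convex set
with nonempty interior. The objective is convex, so the ellipsoid method
applies \citep{gls88}.
\end{proof}

Part 2 of the next lemma is a form of classical one-sided polynomial
approximation. \citet{kkm13} give quantitative approximation results for
log-concave distributions by a related moment-matching argument. We include a
proof for completeness.

\begin{lemma}\label{lem:onedim}
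Let $Z$ range over standardized log-concave random variables.
\bd
\item[1.] For every $t_0\in(0,1)$ there is $c>0$ such that $\Pr(Z>t_0)\ge c$
for all $Z$.
\item[2.] For every $\beta>0$ there is a finite set ${\cal R}$ of nonnegative
polynomials with the following property. For all $Z$ and all
$t\in[-\infty,\infty]$, some $r\in{\cal R}$ satisfies $r(z)\ge1$ for all real
$z\ge t$, and $E[r(Z)]\le\Pr(Z>t)+\beta$.
\ed
\end{lemma}

\begin{proof}
Let $\sL$ be the set of laws of such variables. By the tail bound in
(\ref{eqn:lv}), $\sL$ is tight, and all moments converge along weakly
convergent sequences. Weak limits of log-concave measures are log-concave
\citep{borell74}, and here they have variance one, so they have densities.
Thus $\sL$ is weakly compact. By the density bound, the map
$(\nu,t)\mapsto\nu((t,\infty))$ is continuous on $\sL\times[-\infty,\infty]$.

{\bf 1.} If the claim fails, compactness gives a $Z$ with $Z\le t_0$ almost
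surely. The variable $W=t_0-Z$ is nonnegative and has a log-concave survival
function equal to $1$ at zero. Hence $\Pr(W>a+b)\le\Pr(W>a)\Pr(W>b)$ for
$a,b\ge0$. Integrating over $a$ and $b$ gives $E[W^2]\le2(E[W])^2$. This reads
$1+t_0^2\le2t_0^2$, which contradicts $t_0<1$.

{\bf 2.} Fix $\nu\in\sL$. On the space of continuous functions of polynomial
growth, define the sublinear functional
$$
N(g)=\inf\Big\{\int r\,d\nu: r\mbox{ is a polynomial and }r\ge g\Big\}.
$$
We claim that $N(\chi)=\int\chi\,d\nu$ for every $\chi$ in this space. By the
Hahn-Banach theorem there is a linear functional $\Lambda\le N$ with
$\Lambda(\chi)=N(\chi)$. It is positive, and it agrees with $\nu$ on
polynomials. On compactly supported functions it is represented by a measure
$\nu'$. The representation extends to every $g$ in the space: there is a
nonnegative polynomial $p$ with $|g|\le p/R$ outside $[-R,R]$ for all $R\ge1$,
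so the truncation error tends to zero. Thus $\nu'$ has the same moments as
$\nu$. A law with exponential tails is determined by its moments, so
$\nu'=\nu$ and the claim follows.

Now let $t$ be finite. Choose a continuous $\chi:\reals\to[0,1]$ that equals
$0$ below $t-\beta/2$ and $1$ above $t-\beta/4$. By the claim and the density
bound, there is a polynomial $r\ge\chi$ with
$\int r\,d\nu<\nu((t,\infty))+\beta$. By continuity, the same $r$ works on a
neighborhood of $(\nu,t)$. Near $t=-\infty$ we may use $r=1$, and near
$t=\infty$ we may use $r(z)=\beta z^2$. Finitely many of these neighborhoods
cover the compact set $\sL\times[-\infty,\infty]$.
\end{proof}

\end{document}
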